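# Near-Optimal Global Iceberg Detection on Every Network Topology

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhao, Lall, Ogihara and Xu detect global icebergs among $n$ elements by adding up sketches of about $n\lambda^2$ counters along a spanning tree, where non-icebergs are at most a $\lambda$ fraction of the threshold. This cost is the same on every network. We ask how fast the problem can be solved on a given network, and we answer up to polylogarithmic factors for every connected undirected network. We assume that the nodes know the topology and share random bits, and that $k=1/\lambda$ is an integer.**

**When at least $k$ nodes hold data and $n$ is large compared with the network, the optimal number of rounds is $\tilde\Theta\big(n/(\sqrt{w_1}+\dots+\sqrt{w_{k-1}})^2\big)$, where the $w_j$ are the smallest weights in the Gomory–Hu tree of the data nodes. The general formula also accounts for path lengths and for a known bound on the total count. The algorithm reads each local stream once. For stored data, we also determine the complexity on every network when the gap is replaced by a bound on a frequency moment $F_p$, for fixed $p\ge2$.**

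## I. Introduction

A global iceberg is an element whose count, summed over many nodes, reaches a threshold $T$. It may look small at every node. Zhao, Lall, Ogihara and Xu [1] studied its detection when every non-iceberg has count at most $B=\lambda T$. Their summable sketch has about $N\lambda^2$ counters. Here $N$ is the number of elements, or the total count divided by $B$ if that is known. The sketches can be added along any spanning tree, so their cost does not depend on the topology. With pipelining, the method takes $\tilde O(D+N\lambda^2)$ rounds, where $D$ is the distance from the server to the farthest data node.

A spanning tree leaves most links of a well-provisioned network idle. Which networks permit faster detection, and how much faster?

For ordinary set disjointness on long inputs, the answer to this kind of question is given by the minimum cut [2]. For icebergs, a single cut is no obstacle. If $\lambda<1/2$ and the data nodes are divided into two sides, an iceberg has count above $B$ on one of them. That side can recognize it alone, so one bit across the cut suffices. The difficulty appears only when the network falls into many poorly connected pieces.

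We identify the network parameter that measures this difficulty. Throughout, the topology is known, randomness is shared, and $k=1/\lambda$ is an integer. Choose $k$ data nodes, and for each of them take the number of bits it can send to the other $k-1$ within a time limit. Let $\tau_k(N)$ be the time needed before the *square roots* of these numbers add up to $\sqrt N$, for every choice of the nodes. Our results are as follows.

1. On every network, iceberg detection takes $\tilde\Theta(D+\tau_k(N))$ rounds (Theorem 4). The lower bound holds for interactive protocols with stored data. The upper bound needs one pass over each stream.
2. If there are at least $k$ data nodes, then $\tau_k(N)$ equals $N/(\sum_{j<k}\sqrt{w_j})^2$, up to a factor of 4 and an additive term linear in the number of nodes (Theorem 10). Here $w_1\le w_2\le\cdots$ are the Gomory–Hu weights [3]. Networks with the same minimum cut can therefore differ by polynomial factors.
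3. Suppose that there is no gap, but the data is stored and $F_p\le QT^p$, where $p\ge2$ is fixed, $T\ge 2$ and $2\le Q\le n/2^p$. Detection at the exact threshold then takes $\tilde\Theta(D+\max_k\tau_k(Qk^p))$ rounds, where $2\le k\le\min\{T,(n/Q)^{1/p}\}$ (Theorem 9).

### A. The "forest" idea of our solution

Suppose that we aggregate along a forest with $k-t$ trees. An iceberg's counts in the trees then exceed $B$ by at least $tB$ in total. We give each tree a sketch of polylogarithmic size, in such a way that the forest notices the iceberg with probability about $t^2/N$. So about $N/t^2$ forests suffice, and they are free to avoid the weakest cuts.

Our main technical result is a packing theorem. For some $t$, this many forests fit into the network with depth and congestion $\tilde O(D+\tau_k(N))$. For the lower bound, we simulate any fast protocol by $k$ players, each with an individual communication budget. The square roots arise from a disjointness bound for unequal budgets, essentially due to Lovett and Zhang [4].

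Section II defines the problem and the parameter. Section III describes the algorithm. Section IV proves the bounds under the gap assumption, and Section V replaces the gap by $F_p$ information. Section VI gives the closed form and examples. We discuss related work in Section VII and conclude in Section VIII.

## II. Problem Definition

The network is a connected undirected multigraph $G=(V,E)$. In each round, each link carries one bit in each direction. Parallel links model larger capacities. There is a set $K\subseteq V$ of $m\ge2$ data nodes, and one node is the server. Let $D$ be the largest distance from the server to a data node.

As in [2], all nodes know the network and the parameters, they share a random string, and local computation is free. After a fixed number of rounds, the server must answer correctly with probability at least $2/3$.

Data node $v$ holds a vector $x^v\in\mathbb Z_{\ge0}^n$. We write $c=\sum_v x^v$ and $F_p=\sum_i c_i^p$. The notation $\tilde O,\tilde\Theta$ hides factors polylogarithmic in $nT|E|$.

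*Definition 1 (Gap problem):* Let $B\ge1$ and $2\le k\le N\le n$ be integers, and let $T=kB$. Given that $F_1\le NB$, distinguish $\max_i c_i\le B$ from $\max_i c_i\ge T$.

Without information on $F_1$, take $N=n$. The server can test whether $F_1>nB$ in $\tilde O(D)$ rounds by adding capped totals, and in that case it answers that there is an iceberg.

The *cost* of a function $\pi:V\to\mathbb R$ is
$$\operatorname{cost}(\pi)=\sum_{uw\in E}\big(|\pi(u)-\pi(w)|-1\big)_+ .$$

*Definition 2:* Let $h\ge1$ be an integer, and let $v\in A\subseteq K$ with $|A|\ge2$. A *potential* for $(v,A)$ is a function $\pi:V\to[0,h]$ with $\pi(v)=h$ and $\pi=0$ on $A\setminus\{v\}$. Let $f_h(v,A)$ be the least cost of a potential. For $2\le k\le m$ and real $N\ge1$, define
$$\Phi_k(h)=\min_{A\subseteq K,\ |A|=k}\Big(\sum_{v\in A}\sqrt{f_h(v,A)}\Big)^2,\qquad \tau_k(N)=\min\{h:\Phi_k(h)\ge N\}.$$
For $k>m$, set $\tau_k(N)=0$.

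By the duality for flows over time [5], $f_h(v,A)$ is the number of bits that can be routed from $v$ to the rest of $A$ in $h-1$ rounds. Our proofs use only the following elementary facts.

*Lemma 1:*

(i) $\operatorname{cost}(\min(\alpha,\beta))+\operatorname{cost}(\max(\alpha,\beta))\le\operatorname{cost}(\alpha)+\operatorname{cost}(\beta)$.

(ii) Some potential of least cost is integer-valued.

(iii) If $h'\ge h$, then $f_{h'}(v,A)\ge(h'/h)f_h(v,A)$.

(iv) $f_h(v,A)\ge h-2D$. Hence $\tau_k(N)\le2D+\lceil N/k^2\rceil$.

*Proof:* (i) Across a link, the differences of $\min(\alpha,\beta)$ and $\max(\alpha,\beta)$ lie between those of $\alpha$ and $\beta$ and have the same sum. The function $(|z|-1)_+$ is convex.

(ii) Replace $\pi$ by $\lfloor\pi+\xi\rfloor$, with $\xi$ uniform in $[0,1)$. Each difference is rounded without bias to a neighboring integer. Since $(|z|-1)_+$ is linear between consecutive integers, the expected cost is unchanged.

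(iii) For $a\ge1$ we have $\operatorname{cost}(\pi/a)\le\operatorname{cost}(\pi)/a$.

(iv) Sum along a path of at most $2D$ links from $v$ to another node of $A$. ∎

## III. Algorithmic Overview

*Definition 3:* An *$r$-forest* is a forest in $G$ that contains all data nodes and has at most $r$ trees, each rooted at a data node. A *sweep* sends one message over each link of the forest, level by level, either toward the roots or away from them.

Many forests can be swept together by the random delay method of [6].

*Lemma 2:* Suppose that a list of forests has depth at most $H$ and uses each link at most $H$ times. Then all of them can be swept with $b$-bit messages in $O(bH\log(2H|E|))$ rounds.

*Proof:* Delay each forest by an independent uniform number of steps in $\{1,\dots,H\}$, and then advance it one level per step. Each link carries at most one message per step in expectation. By the Chernoff and union bounds, some choice of delays gives $O(\log(2H|E|))$ messages on every link in each of the $2H$ steps. Fix this choice in advance. ∎

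### A. Our Algorithm

The algorithm uses a small summable sketch, which we call a *probe*, and a list of forests that we construct in Section IV.

> **Algorithm 1** GAP DETECTION
>
> PRE-PROCESSING: Fix the integer $t$ and the $\lceil N/t^2\rceil$ forests of Theorem 8, each with at most $k-t$ trees. Give every tree four independent probes.
>
> ALGORITHM:
> 1. Each data node inserts its stream into the probes of the trees that contain it.
> 2. One sweep adds up the probes at the roots.
> 3. The server learns whether any probe fires. If so, it reports an iceberg.

### B. The Probe Sketch

A probe combines the signed counters of [7], [8] with subsampling at geometric rates [9]. Its input is a vector $x\in\mathbb Z^n_{\ge0}$ with $\|x\|_1\le NB$. Let $W$ be an integer equal to a sufficiently large constant times $\log(nT/\delta)$.

For each level $a=0,1,\dots,\lceil\log_2(2NB^2)\rceil$, choose a set $I_a$ that contains each element independently with probability $2^{-a}$. The level has $W$ independent rows. In each row, every element of $I_a$ receives an independent random sign and one of $16W$ buckets. A bucket stores the signed sum of its counts. The probe also stores $\|x\|_1$. It is summable and has $\operatorname{polylog}(nT/\delta)$ bits.

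Put $\theta_a=\sqrt{2^{-a}B\|x\|_1/W}$. The probe *fires* if, for some $a$ and some $i\in I_a$, at least $W/4$ of the level-$a$ buckets of $i$ have absolute value above $B+\theta_a$.

*Lemma 3:* If $\max_i x_i\le B$, the probe fires with probability at most $\delta$. If some $x_i\ge B+\Delta$ with $\Delta\ge1$, it fires with probability at least
$$\frac12\min\Big\{1,\frac{\Delta^2}{B\|x\|_1}\Big\}.$$

*Proof:* For the first claim we may assume $x\ne0$. Fix $a$ and let $Z=\sum_{i\in I_a}\min\{1,x_i^2/\theta_a^2\}$. Since $\sum_i x_i^2\le B\|x\|_1$, we have $\mathrm E Z\le W$. So $Z\le2W$ except with probability $\exp(-W/3)$.

Condition on such an $I_a$, and fix $i\in I_a$ and a row. Apply the union bound to the other elements with count above $\theta_a$, and Chebyshev's inequality to the rest. This shows that the other elements contribute more than $\theta_a$ in absolute value to the bucket of $i$ with probability at most $Z/(16W)\le1/8$. By Hoeffding's inequality, this happens in at least $W/4$ rows with probability at most $\exp(-W/32)$. A union bound over $a$ and $i$ proves the claim.

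For the second claim, let $a$ be the first level with $\theta_a<\Delta$. It exists because $\theta_a<1$ at the last level. Either $a=0$, or $\theta_{a-1}\ge\Delta$ and hence $2^{-a}\ge\Delta^2/(B\|x\|_1)$.

Suppose that $i\in I_a$. Whatever else is in its bucket, one of the two signs of $i$ makes the absolute value at least $x_i>B+\theta_a$. Thus each row succeeds independently with probability at least $1/2$. The probe then fires with probability at least $1-\exp(-W/8)\ge1/2$. ∎

## IV. The Gap Assumption

*Theorem 4:* On every network, the gap problem requires $\Omega(D+\tau_k(N))$ rounds, with an absolute implied constant. Algorithm 1 solves it in $\tilde O(D+\tau_k(N))$ rounds.

### A. Lower Bound for the Gap Problem

In the problem $\mathrm{DISJ}(k,N')$, each of $k$ players holds a subset of $\{1,\dots,N'\}$. The sets are either pairwise disjoint, or disjoint apart from one element common to all. The players must decide which.

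The next lemma is a form of the asymmetric disjointness bound of Lovett and Zhang [4]. We derive the version we need from standard facts about the squared Hellinger distance $\mathrm{Hel}^2(P,P')=1-\sum_z\sqrt{P(z)P'(z)}$.

- It is at least half the square of the total variation distance. If $X$ is a uniform bit and $\Pi$ has law $P_X$, then $I(X;\Pi)\ge\mathrm{Hel}^2(P_0,P_1)$, with information measured in bits [10].
- Consider a private-coin blackboard protocol with one input bit per player, and let $P_b$ be the law of its transcript on $b\in\{0,1\}^k$. Jayram [11] proved that
$$\sum_{j=1}^k\mathrm{Hel}^2(P_{\mathbf 0},P_{\mathbf e_j})\ge\tfrac14\,\mathrm{Hel}^2(P_{\mathbf 0},P_{\mathbf 1}).\tag{1}$$
Here $\mathbf e_j$ is the $j$th unit vector, and we have rounded his constant $\prod_{l\ge1}(1-2^{-l})$ down to $1/4$.

*Lemma 5:* Suppose that a public-coin blackboard protocol with a fixed speaking order solves $\mathrm{DISJ}(k,N')$ with error at most $1/3$. If player $j$ writes $C_j\ge1$ bits, then $(\sum_j\sqrt{C_j})^2\ge N'/72$.

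*Proof:* Let $q_j=\sqrt{C_j}/\sum_l\sqrt{C_l}$. Independently for each element, choose player $j$ as its owner with probability $q_j$. Put the element in its owner's set with probability $1/2$, and in no other set. Let $X_j$ be the indicator vector of set $j$, and let $\Pi$ be the transcript. Let $Z$ consist of the owners and the public coins, and let $Z_{-i}$ omit the owner of element $i$.

The $X_j$ are independent given $Z$. Given $Z$ and the other inputs $X_{-j}$, the transcript is determined by the bits that player $j$ writes. Therefore
$$C_j\ge I(X_j;\Pi\mid Z,X_{-j})\ge I(X_j;\Pi\mid Z)\ge\sum_i I(X_{j,i};\Pi\mid Z).$$

Fix $i$ and $Z_{-i}$. The players can sample all coordinates other than $i$ privately. This gives a private-coin protocol on the $k$ bits of coordinate $i$, with transcript laws $P^i_b$. Averaging over $Z_{-i}$, we get
$$C_j\ge q_j\sum_i\mathrm E\,\mathrm{Hel}^2(P^i_{\mathbf 0},P^i_{\mathbf e_j}).$$
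Divide by $q_j$, sum over $j$, and apply (1):
$$\Big(\sum_j\sqrt{C_j}\Big)^2\ge\frac14\sum_i\mathrm E\,\mathrm{Hel}^2(P^i_{\mathbf 0},P^i_{\mathbf 1}).$$
By correctness, the expected total variation distance between $P^i_{\mathbf 0}$ and $P^i_{\mathbf 1}$ is at least $1/3$. So each expectation on the right is at least $1/18$. ∎

To use this lemma, we need one simulation that respects all $k$ budgets at once. We obtain it by extending the two-player simulation of [2] with the uncrossing argument for isolating cuts [12].

*Theorem 6:* Let $k\le m$ and $R\ge D$. Suppose that $\mathrm{DISJ}(k,N')$ can be solved in $R$ rounds whichever $k$ data nodes hold the sets. Then for every $N\ge1$,
$$\tau_k(N)\le\lceil162N/N'\rceil(2R+1).$$

*Proof:* Let $h=2R+1$, and fix a set $A$ of $k$ data nodes. For each $v\in A$, choose an integer-valued potential $\pi_v$ of least cost. Among these, choose one that minimizes $\sum_w\pi_v(w)$.

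We claim that $\pi_u+\pi_v\le h$ for distinct $u,v\in A$. The functions $\min(\pi_v,h-\pi_u)$ and $\min(\pi_u,h-\pi_v)$ are potentials for $v$ and $u$ respectively. The second has the same cost as $\max(\pi_v,h-\pi_u)$. By Lemma 1(i), their costs add up to at most $\operatorname{cost}(\pi_v)+\operatorname{cost}(\pi_u)$, so both have least cost. Our choice of $\pi_v$ now forces $\pi_v\le h-\pi_u$.

Put $\alpha_v=h-\pi_v$. For $0\le\rho\le R$, let the *state* $(w,\rho)$ be everything that node $w$ knows after round $\rho$. This state *belongs to* player $v$ if $\rho\ge\alpha_v(w)$. Since $\alpha_u+\alpha_v\ge h>2R$, it belongs to at most one player. It is *public* if it belongs to none. Once a node's state belongs to a player, so do its later states.

The players simulate the rounds in order. Consider a bit sent from $w$ to $w'$ in round $\rho$. If $(w,\rho-1)$ belongs to $v$ and $(w',\rho)$ does not, then $v$ writes the bit on the blackboard.

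By induction, each player knows its own states and all public states. This holds at time 0, because only nodes $v\in A$ have input and $(v,0)$ belongs to $v$. In the inductive step, a node's previous state either is public or has the same owner as its new state. Each incoming bit comes from a public state, comes from a state with that same owner, or is on the blackboard.

On the link from $w$ to $w'$, player $v$ writes only when $\alpha_v(w)<\rho<\alpha_v(w')$. So $v$ writes at most $\operatorname{cost}(\pi_v)=f_h(v,A)$ bits in total, and we pad to exactly this number. If the server's final state belongs to a player, that player also writes the answer.

Each $f_h(v,A)$ is at least 1 by Lemma 1(iv). Lemma 5 now gives
$$\sqrt{N'/72}\le1+\sum_{v\in A}\sqrt{f_h(v,A)}\le\frac32\sum_{v\in A}\sqrt{f_h(v,A)}.$$
Thus $\Phi_k(h)\ge N'/162$, and Lemma 1(iii) completes the proof. ∎

*Proof of the lower bound in Theorem 4:* Consider an $R$-round protocol. The farthest data node may hold either an entire iceberg or nothing, so $R\ge D$. If $k>m$ or $N<2k$, then $\tau_k(N)\le2D+1$ and we are done.

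Otherwise let $N'=N-k+1\ge N/2$. Each of $k$ players gives count $B$ to the elements of its set. The total count is at most $NB$, a common element has count $T$, and all other counts are at most $B$. Theorem 6 gives $\tau_k(N)=O(R)$. ∎

### B. Algorithm for the Gap Problem

*1) Communication Cost:* We first find one forest that is cheap under given link prices, and then apply the minimax theorem. In the next two statements, $N\ge1$ is real, $h\ge\max\{D+1,\tau_k(N)\}$ is an integer, and $J=\lceil\log_2(mN)\rceil$.

*Lemma 7:* Let $2\le k\le m$, and let $\ell$ be a probability vector on $E$. There are a power of two $t$ with $1\le t<k$ and a $(k-t)$-forest $F$ of depth at most $2h(J+1)$ such that
$$\ell(F)\le 8h(J+1)^5\,t^2/N .$$

*Proof:* For $a=0,\dots,J$, let $d_a$ be the shortest-path metric in which link $e$ has length $1+2^a\ell_e$. These metrics increase with $a$. We can therefore choose sets $X_0\subseteq\dots\subseteq X_J\subseteq K$ such that each $X_a$ is a maximal subset of $K$ with pairwise $d_a$-distances at least $2h$. Any two data nodes have $d_0$-distance at most $2D+1<2h$, so $X_0$ is a single node $v_0$.

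The *level* $a(v)$ of a data node is the first $a$ with $v\in X_a$, or $J+1$ if there is none. By maximality, a node $v$ of level $a\ge1$ has a path $P_v$ to $X_{a-1}$ of $d_{a-1}$-length less than $2h$. This path has fewer than $2h$ links, and
$$\ell(P_v)\le4h\,2^{-a(v)}.\tag{2}$$
In particular, the paths of level $J+1$ have total price at most $2h/N$.

Let $Y\subseteq K$ contain $v_0$. The paths $P_v$ with $v\notin Y$ join every data node to $Y$ within $2h(J+1)$ links. Breadth-first search from $Y$ in their union gives a $|Y|$-forest of at most this depth, with price at most $\sum_{v\notin Y}\ell(P_v)$. It remains to choose $Y$. If $|X_J|<k$, take $Y=X_J$ and $t=1$. Assume from now on that $|X_J|\ge k$.

For $v\in X_J\setminus\{v_0\}$, define
$$\psi_v=\big(h-d_{a(v)}(v,\cdot)\big)_+,\qquad U_v=\{w:\psi_v(w)>0\},\qquad z_v=2^{a(v)}\ell(E_v),$$
where $E_v$ is the set of links with an end in $U_v$. For $v_0$, put $\psi_{v_0}\equiv h$, $U_{v_0}=V$ and $z_{v_0}=0$. In all cases $\operatorname{cost}(\psi_v)\le z_v$. The balls $U_v$ of one level are disjoint, so a link meets at most two of them. Hence
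$$\sum_{v\in X_J}2^{-a(v)}z_v\le2J.\tag{3}$$

Order $X_J\setminus\{v_0\}$ by increasing $z_v$, with values $z_{(1)}\le z_{(2)}\le\cdots$. Let $A$ consist of $v_0$ and the first $k-1$ nodes. We construct a potential for each $v\in A$.

Suppose that $w\in A\cap U_v$ and $w\ne v$. Then $a(w)>a(v)$, because $U_v$ contains no other node of $X_{a(v)}$. It follows that $v\in X_{a(w)}$, and so $\psi_w(v)=0$. The minimum of $\psi_v$ and the functions $h-\psi_w$, over all such $w$, is therefore a potential for $(v,A)$. By Lemma 1(i),
$$f_h(v,A)\le\sum_{w\in A\cap U_v}z_w,$$
where the sum includes $w=v$. Each $w$ lies in at most one ball of each level. Since $\Phi_k(h)\ge N$, we obtain
$$\sqrt N\le\sum_{v\in A}\ \sum_{w\in A\cap U_v}\sqrt{z_w}\le(J+1)\sum_{j=1}^{k-1}\sqrt{z_{(k-j)}}\le(J+1)\sum_{t=2^i<k}t\sqrt{z_{(k-t)}} .$$
The last sum has at most $J$ terms. So some power of two $t<k$ satisfies
$$t^2z_{(k-t)}\ge N/(J+1)^4.\tag{4}$$

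Let $Y$ consist of $v_0$ and the first $k-t-1$ nodes in the order. Every node $v\in X_J\setminus Y$ has $z_v\ge z_{(k-t)}$. By (2), (3) and (4),
$$\sum_{v\notin Y}\ell(P_v)\le\frac{8hJ}{z_{(k-t)}}+\frac{2h}N\le\frac{8h(J+1)^5t^2}N.\qquad∎$$

*Theorem 8 (Forest packing):* For every $k\ge2$, there are an integer $1\le t<k$ and a list of $\lceil N/t^2\rceil$ $(k-t)$-forests of depth $O(hJ)$ that uses each link $O(hJ^6+\log|E|)$ times.

*Proof:* If $k>m$, take $t=1$ and copies of the forest on $K$ with no links. Otherwise let $\gamma=8h(J+1)^6/N$, and consider only forests of depth at most $2h(J+1)$.

We claim that for some power of two $t<k$, there is a distribution on $(k-t)$-forests that uses each link with probability at most $\gamma t^2$. Suppose not. For each such $t$, the minimax theorem gives a probability vector $\ell^t$ on $E$ with $\ell^t(F)>\gamma t^2$ for all $(k-t)$-forests $F$. Let $\ell$ be the average of these at most $J$ vectors. Then $\ell(F)>\gamma t^2/J$ for every such $t$ and $F$, contrary to Lemma 7.

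Draw $\lceil N/t^2\rceil$ independent forests from the distribution. If $t^2\ge N$, there is only one forest. Otherwise each link is used at most $16h(J+1)^6$ times in expectation, and the Chernoff and union bounds give the required list. ∎

Take $h=\max\{D+1,\tau_k(N)\}$ and $\delta=1/(12Nk)$. By Lemma 2, the sweep in Algorithm 1 takes $\tilde O(h)$ rounds. Passing the alarms to the server takes $D$ more.

*2) Analysis:* There are at most $4Nk$ probes. If all counts are at most $B$, Lemma 3 bounds the probability of an alarm by $1/3$.

Now suppose that $c_i\ge kB$, and fix one forest. Let $L_j$ be the total count in its $j$th tree. Let $\Delta_j$ be the amount by which the count of $i$ in that tree exceeds $B$, or zero if it does not. There are at most $k-t$ trees, so $\sum_j\Delta_j\ge tB$. Also $\sum_jL_j\le NB$. By the Cauchy–Schwarz inequality,
$$\sum_{j:\Delta_j>0}\frac{\Delta_j^2}{BL_j}\ge\frac{t^2}N .$$
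By Lemma 3, the firing probabilities of this forest's probes add up to at least $2\min\{1,t^2/N\}$. Over all forests they add up to at least 2. The probes are independent, so none fires with probability at most $\exp(-2)<1/3$. This completes the proof of Theorem 4. ∎

## V. Using $F_p$ Information

Skewed data need not have a gap, but it may obey a moment bound. For example, if the $j$th largest count is $O(Tj^{-1/p})$, then $F_p=O(T^p\log n)$. We show that under a moment bound the difficulty is determined by the parameters $\tau_k$ of the gap problems. In this section the data nodes store their vectors.

*Theorem 9:* Fix a real $p\ge2$. Let $T,Q\ge2$ be integers with $n\ge2^pQ$, and put
$$y_0=\min\{T,(n/Q)^{1/p}\},\qquad\tau^*=\max_{2\le k\le y_0}\tau_k(Qk^p).$$
On every network, given that $F_p\le QT^p$, deciding whether some $c_i\ge T$ requires $\Omega(D+\tau^*)$ rounds and can be done in $\tilde O(D+\tau^*)$ rounds. The algorithm has no false positives, and it accompanies an alarm with an iceberg and its exact count. The hidden constants and exponents depend on $p$.

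### A. Lower Bound

As before, an $R$-round protocol has $R\ge D$. Fix $2\le k\le\min\{m,y_0\}$. Split $T$ into $k$ integer shares, each at most $\lceil T/k\rceil\le\min\{2T/k,\,T-1\}$. Let $N'=\lfloor Qk^p/2^{p+1}\rfloor$, so that $1\le N'\le n$.

Given an instance of $\mathrm{DISJ}(k,N')$, each player gives every element of its set a count equal to its share. An iceberg exists exactly when the sets intersect, and
$$F_p\le T^p+N'(2T/k)^p\le QT^p.$$
Since $N'\ge Qk^p/2^{p+2}$, Theorem 6 gives $\tau_k(Qk^p)=O(R)$. ∎

### B. Algorithm

We sample occurrences of elements as *tokens*, and discard the tokens of small elements in phases. Tokens never move. As they become scarcer, each can afford to collect its element's count from a larger set of nodes. Let $\Lambda=40\lceil\log_2y_0\rceil$.

> **Algorithm 2** TOKEN FILTERING
>
> 1. Each data node $v$ independently creates $\mathrm{Poisson}(x^v_i/T)$ tokens for each element $i$. Set $y=y_0$.
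> 2. While $y\ge\Lambda$, run the following phase.
>    - Hash the elements independently and uniformly into $M=\lceil\Lambda Qy^{p-2}\rceil$ classes. Give each class an $r$-forest, where $r=\lfloor y/\Lambda\rfloor$.
>    - Score each surviving token on the forest of its class.
>    - Discard tokens with score below $2T/y$, and then halve $y$.
> 3. Hash the elements afresh into $Q$ classes, and give each class a 1-forest. Each class collects the distinct names on its surviving tokens, giving up if there are more than $1+10\Lambda^p$. It then computes their exact counts. One iceberg among them, if there is any, is sent to the server.

To define scores, fix a class. A data node is *marked* if it holds a surviving token of that class. List the data nodes of each tree in depth-first preorder. The *window* of a marked node is the maximal interval of this list that contains it and no other marked node.

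If a node holds exactly one surviving token of the class, the score is the count of that token's element over the window. If it holds several, each is scored by its element's local count.

*1) Communication Cost:* Let $h=D+1+\tau^*$ and $1\le r\le y_0-1$. Theorem 8, with $k=r+1$ and $N=Qk^p$, supplies at least $Q(r+1)^{p-2}$ $r$-forests that can be swept together in $\tilde O(h)$ rounds. In a phase we have $y/\Lambda\le r+1\le y_0$, so
$$M\le2\Lambda^{p-1}Q(r+1)^{p-2}.$$
Each forest therefore needs to serve only $\tilde O(1)$ classes. The case $r=1$ supplies the forests for step 3.

Scoring takes four sweeps with $\tilde O(1)$-bit messages, because the data nodes of any subtree form an interval of the list.

1. An upward sweep reports the first and last marked node of each subtree. Each comes with its token's name, or with a flag if it holds several tokens.
2. A downward sweep gives each subtree the same information for the nearest marked nodes before and after it. Every data node now knows which of its counts are wanted, and there are at most two.
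3. An upward sweep adds up these counts. A subtree passes on sums only for the four marked nodes just named. Any other window that meets the subtree lies inside it, so its sum is complete.
4. A downward sweep returns the completed sums. Only those of a subtree's first and last marked nodes need to enter that subtree.

There are at most $\Lambda/40$ phases. Step 3 takes three sweeps and $\tilde O(D)$ further rounds. The total is $\tilde O(h)$.

*2) Analysis:* Let $S_{y_0}$ be the support of $c$, and let $S_y=\{i:c_i\ge T/y\}$ for $y<y_0$. Then
$$|S_y|\le Qy^p,\qquad\sum_{i\in S_y}c_i/T\le Qy^{p-1}.\tag{5}$$
For $y<y_0$, and for $y=y_0=T$, this follows directly from $F_p\le QT^p$. In the remaining case $n=Qy^p$, and (5) follows from Hölder's inequality. A score never exceeds the global count. So for the current value of $y$, all surviving tokens belong to elements of $S_y$.

Fix an iceberg $i$. It has a token with probability at least $1-1/e$, and we condition on this event. Given their number, its tokens can be placed independently, each at node $v$ with probability $x_i^v/c_i$. We follow the first one. The expected number of other tokens of $i$ is at most $c_i/T$, since a Poisson variable of mean $\mu$, conditioned to be positive, has mean $\mu/(1-e^{-\mu})\le\mu+1$.

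Consider phase $y$. Let $Y$ be the set of nodes at which some *other* token was created for an element of $S_y$ in the class of $i$. We include tokens that have since been discarded. This makes $Y$ and the forest of the class independent of the location of the followed token. By (5),
$$\mathrm E|Y|\le c_i/T+Qy^{p-1}/M\le c_i/T+y/\Lambda.$$

Divide the lists of the forest into *cells*, namely the single nodes of $Y$ and the maximal intervals that avoid $Y$. There are at most $2|Y|+r$ cells. If the followed token is still present, its score is at least the count of $i$ in its cell. This is clear when its node is in $Y$. Otherwise it is the only surviving token of its class at that node. All other marked nodes lie in $Y$, so its window contains its cell.

The token can therefore be discarded in this phase only if its cell has count below $2T/y$. The probability of this is at most
$$\frac{2T}{y\,c_i}\big(2\,\mathrm E|Y|+r\big)\le\frac2y\Big(2+\frac{3y}\Lambda\Big)\le\frac{10}\Lambda .$$
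So the token survives all phases with probability at least $3/4$.

In step 3 we have $y<\Lambda$, so $|S_y|\le Q\Lambda^p$. By Markov's inequality, the class of $i$ gives up with probability at most $1/10$. One run thus finds an iceberg with probability at least $(1-1/e)(3/4-1/10)>0.4$. Three independent runs raise this above $2/3$. Reported counts are exact, which completes the proof of Theorem 9. ∎

## VI. Properties

### A. A Closed Form for Large Inputs

A Gomory–Hu tree [3] is a weighted tree on $K$ with two properties. The minimum cut in $G$ between two data nodes equals the least weight on their tree path. Also, a tree edge of weight $w$ corresponds to a cut of $G$ with $w$ links that divides $K$ as the edge does. Let $w_1\le\dots\le w_{m-1}$ be the weights, and put $\sigma_k=\sum_{j<k}\sqrt{w_j}$.

*Theorem 10:* For $2\le k\le m$,
$$\frac N{4\sigma_k^2}\le\tau_k(N)\le\frac N{\sigma_k^2}+|V|+1.$$
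In particular, if $N\ge|V|\sigma_k^2$, the gap problem takes $\tilde\Theta(N/\sigma_k^2)$ rounds.

*Proof:* Let $\mu(v,A)$ be the size of a minimum cut between $v$ and $A\setminus\{v\}$. Then
$$(h-|V|)\,\mu(v,A)\le f_h(v,A)\le h\,\mu(v,A).$$
For the left inequality, sum along $\mu(v,A)$ link-disjoint paths. For the right one, use $h$ times the indicator of the side containing $v$. It therefore suffices to show that $\min_{|A|=k}\sum_{v\in A}\sqrt{\mu(v,A)}$ lies between $\sigma_k$ and $2\sigma_k$.

Delete the $k-1$ lightest tree edges, and let $A$ contain one node from each component. Each $v\in A$ is separated from the others by the cuts of the deleted edges that touch its component. Every deleted edge touches two components. Since the square root is subadditive, the sum is at most $2\sigma_k$.

Conversely, order any $A$ so that its values $\mu(v,A)$ are $\mu_1\le\dots\le\mu_k$. Any two of its first $j+1$ nodes are separated by a cut of size at most $\mu_j$. Deleting the tree edges of weight at most $\mu_j$ thus leaves at least $j+1$ components. So $w_j\le\mu_j$ for all $j<k$, and the sum is at least $\sigma_k$. ∎

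We have $(k/2)\sqrt{w_{\lfloor k/2\rfloor}}\le\sigma_k\le(k-1)\sqrt{w_{k-1}}$. Up to factors depending on $p$ and an additive $O(|V|)$, the parameter $\tau^*$ of Theorem 9 is therefore
$$Q\cdot\max_{1\le j\le\min\{m,y_0\}-1}\ \frac{j^{\,p-2}}{w_j}.$$
For $p=2$, only the minimum cut between data nodes matters. For $p>2$, the later weights matter too.

### B. Application to Specific Topologies

If $G$ is a tree with single links and $m\ge k$, then $\sigma_k=k-1$. By Theorem 10 and Lemma 1(iv), the complexity is $\tilde\Theta(D+N\lambda^2)$. The method of [1] is thus near-optimal on every such network.

Now take $r\ge2$ sites, each a clique of $b\ge k$ data nodes, and join the sites into a chain by single links. The first $r-1$ Gomory–Hu weights are 1, and the others are $b-1$. For large $N$, Theorem 10 gives the following complexities.

| Number of sites | Rounds |
|---|---|
| $r\le k/2$ | $\tilde\Theta\big(N/(k^2b)\big)$ |
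| $r=k-1$ | $\tilde\Theta\big(N/(k^2+b)\big)$ |
| $r\ge k$ | $\tilde\Theta(N/k^2)$ |

All of these networks have minimum cut 1. The middle row shows why individual budgets are needed in the lower bound. For $b=k^2$, a minimum $k$-way cut has $\Theta(k^2)$ links. Dividing the total communication bound $\Omega(N/k)$ by this number gives only $\Omega(N/k^3)$ rounds, whereas the complexity is $\tilde\Theta(N/k^2)$.

*Numerical example:* Let $\lambda=1/100$ and $b=10{,}001$. With 100 sites, $\sigma_k=99$. With 50 sites, $\sigma_k=5049$, so the leading term $N/\sigma_k^2$ is 2601 times smaller.

### C. Streamed Data

In Algorithm 1, each data node keeps $4\lceil N/t^2\rceil$ probes and reads its stream once. The forests and the schedule depend only on the network and the parameters. As in [1], the cost and the error guarantee hold however the counts are split. The lower bound shows that storing the data and interacting freely can reduce the number of rounds by at most a polylogarithmic factor.

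## VII. Background and Related Work

The gap problem and the use of $F_1$ information come from [1]. An earlier paper [13] detected distributed icebergs by sampling. The lower bound in [1] rests on the promise disjointness bound of [14], which Gronemeier [15] and Jayram [11] improved to the optimal $\Omega(N/k)$ total communication. Lovett and Zhang [4] treated unequal budgets, and we claim no novelty for Lemma 5.

The closest work is that of Chattopadhyay, Langberg, Li and Rudra [2]. They determine the round complexity of set disjointness *without* a promise on every network, by packing shallow Steiner trees. We use their model, their potentials, and their strategy of obtaining a packing by duality. Their lower bounds reduce to two parties, and each of their trees spans all terminals. For $k\ge3$, the gap problem is trivial for two parties. Section VI-B shows that spanning trees can be polynomially slower than forests. Theorems 6 and 8 supply the required replacements.

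Similar potentials appear as moving cuts in the work of Haeupler, Wajc and Zuzic [16], which builds on Das Sarma *et al.* [17]. The effect of topology on total communication was studied in [18], [19], and the latter uses multiway cuts.

For frequency moments and heavy hitters with $p\ge2$, near-optimal total communication is known in the coordinator model [20]–[22]. Jayaram and Woodruff [23] bound the communication per link in terms of the diameter, for $p\le2$. Su and Vu [24] give lower bounds on worst-case graphs and fast algorithms on rapidly mixing graphs, with at most one item per node. To our knowledge, matching bounds for every topology were not previously known for the gap problem with general $k$, or for detection under an $F_p$ bound with $p>2$.

## VIII. Conclusion

We determined, up to polylogarithmic factors, the time needed to detect a global iceberg on any network whose nodes know the topology and share randomness. With an integer gap $k$, it is governed by the $k$ data nodes that are hardest to connect, through the sum of the square roots of their sending capacities. Small summable sketches on a packing of forests attain the bound. The same parameter governs detection in stored data under an $F_p$ bound.

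We have not optimized the logarithmic factors or evaluated the algorithms experimentally. Our forests are chosen in advance with full knowledge of the network. Whether nodes that know only their neighbors can achieve the same running time remains open.

## References

[1] H. Zhao, A. Lall, M. Ogihara, and J. Xu, "Global iceberg detection over distributed data streams," in *ICDE*, 2010.

[2] A. Chattopadhyay, M. Langberg, S. Li, and A. Rudra, "Tight network topology dependent bounds on rounds of communication," in *SODA*, 2017. arXiv:1608.03313.

[3] R. E. Gomory and T. C. Hu, "Multi-terminal network flows," *Journal of the SIAM*, vol. 9, no. 4, 1961.

[4] S. Lovett and J. Zhang, "Streaming lower bounds and asymmetric set-disjointness," in *FOCS*, 2023. arXiv:2301.05658.

[5] L. R. Ford and D. R. Fulkerson, "Constructing maximal dynamic flows from static flows," *Operations Research*, vol. 6, no. 3, 1958.

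[6] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, no. 2, 1994.

[7] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," in *STOC*, 1996.

[8] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *ICALP*, 2002.

[9] P. Indyk and D. P. Woodruff, "Optimal approximations of the frequency moments of data streams," in *STOC*, 2005.

[10] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *Journal of Computer and System Sciences*, vol. 68, no. 4, 2004.

[11] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *APPROX-RANDOM*, 2009.

[12] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, "The complexity of multiterminal cuts," *SIAM Journal on Computing*, vol. 23, no. 4, 1994.

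[13] Q. Zhao, M. Ogihara, H. Wang, and J. Xu, "Finding global icebergs over distributed data sets," in *PODS*, 2006.

[14] A. Chakrabarti, S. Khot, and X. Sun, "Near-optimal lower bounds on the multi-party communication complexity of set disjointness," in *CCC*, 2003.

[15] A. Gronemeier, "Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness," in *STACS*, 2009.

[16] B. Haeupler, D. Wajc, and G. Zuzic, "Universally-optimal distributed algorithms for known topologies," in *STOC*, 2021. arXiv:2104.03932.

[17] A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg, and R. Wattenhofer, "Distributed verification and hardness of distributed approximation," *SIAM Journal on Computing*, vol. 41, no. 5, 2012.

[18] A. Chattopadhyay, J. Radhakrishnan, and A. Rudra, "Topology matters in communication," in *FOCS*, 2014.

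[19] A. Chattopadhyay and A. Rudra, "The range of topological effects on communication," in *ICALP*, 2015. arXiv:1504.06602.

[20] D. P. Woodruff and Q. Zhang, "Tight bounds for distributed functional monitoring," in *STOC*, 2012.

[21] H. Esfandiari, P. Kacham, V. Mirrokni, D. P. Woodruff, and P. Zhong, "Optimal communication for classic functions in the coordinator model and beyond," in *STOC*, 2024. arXiv:2403.20307.

[22] Z. Huang, Z. Xiong, X. Zhu, and Z. Wei, "Simple and optimal algorithms for heavy hitters and frequency moments in distributed models," in *STOC*, 2025. arXiv:2505.14250.

[23] R. Jayaram and D. P. Woodruff, "Towards optimal moment estimation in streaming and distributed models," in *APPROX-RANDOM*, 2019. arXiv:1907.05816.

[24] H.-H. Su and H. T. Vu, "Distributed data summarization in well-connected networks," in *DISC*, 2019. arXiv:1908.00236.
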